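# A Short Proof of the Unified Bounds for Online Learning and Competitive Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**

Buchbinder, Chen, Naor and Shamir (2012) showed that a shifted multiplicative update can be tuned to give either optimal regret for experts or an optimal-order competitive ratio for uniform metrical task systems, and they extended it to matroids. We give one short proof for both settings, with no linear program, dual solution or Bregman divergence. A single scalar inequality bounds the service cost when summed over all elements, and the movement cost when summed over the elements that gain weight. The rank calculations of the matroid case are replaced by covering the latter elements with a few bases. We obtain the experts theorem in full, with better constants. The matroid theorem as printed omits a factor of the rank from some additive terms. We show that this factor is necessary, and prove a sharper form of the corrected theorem.

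**Keywords:** Online Learning, Competitive Analysis, Experts, MTS, Matroids

## 1. Introduction

An online learner acts before seeing the current costs, and is usually compared with the best fixed action. An algorithm for a metrical task system (MTS) sees the costs first, but it pays for moving and is compared with the best sequence of actions. Blum and Burch (1997) connected the two models through the *α-unfair* benchmark, in which the offline sequence pays α per unit of movement.

Buchbinder, Chen, Naor and Shamir (2012), henceforth BCNS, gave an algorithm that performs well over the whole range of α. Their main result bounds its service and movement costs separately, first for experts (their Theorem 2) and then for bases of a matroid (their Theorem 3). Each proof rewrites the algorithm in primal-dual form and builds a feasible solution of a dual linear program. The experts proof also modifies the costs when a weight reaches zero. The matroid proof uses a dual variable for every subset and round, and controls these variables through two inequalities on the rank function.

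**Our Contributions:** We analyze the same two algorithms together, without any of these constructions. We use just one property of a round: the new point is a cheapest fractional base under certain nonnegative prices. It is therefore a mixture of bases that all have the same price. On a ground set of size $n$ and rank $r$, at most $n-r$ of these bases cover all elements that gained weight. This observation is all the combinatorics that the movement bound needs.

The proof also lowers the factor $n-r+1$ in the movement bound to $n-r$, and removes an additive term from the matroid service bound. The experts bounds thus become exactly the rank-one case of the matroid bounds.

One correction is unavoidable. The matroid movement bound of BCNS has the additive term $\ln\gamma$, where $\gamma$ is the density of the matroid. This must be $r\ln\gamma$, and the omission carries over to their two matroid regret bounds. Appendix A gives an instance on which no online algorithm meets the printed bounds. All our references are to the conference version of BCNS. We have not seen the text of the 2016 journal version, which may already contain this correction.

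**Related Work:** The closest earlier simplification is by Bera et al. (2013). They recognize the experts algorithm as mirror descent with a shifted entropy and streamline its analysis, which remains primal-dual. Buchbinder, Chen and Naor (2014) develop regularization for more general covering problems. Bubeck et al. (2019) bound service and movement costs on weighted stars without an LP, using a differential inclusion, Lagrange multipliers and a lemma on reduced costs. Their bounds lose constant factors and do not cover matroids. Buchbinder et al. (2019) analyze discrete Bregman projections for set cover, paging and $k$-server through the KKT conditions.

Several of our ingredients come from these and related papers. Our quantity $p_t$ equals the increment of the dual objective in BCNS, and our log-weights are their variables $b$, up to sign and translation. Inequality (7) is used in essence by BCNS, and in its logarithmic form by Bera et al. (2013) and Buchbinder et al. (2019). The summation by parts that replaces weak duality is the standard tracking argument (Herbster and Warmuth, 2001; Cesa-Bianchi et al., 2012). Lemma 4 is the optimality condition of mirror descent, and the optimality of such water-filling procedures on base polytopes goes back to Fujishige (1980). Gupta et al. (2014) use minimum-weight bases in place of subset-indexed dual variables when analyzing an offline greedy algorithm. To our knowledge, the covering argument and the estimate that removes the extra service term are new.

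## 2. Preliminaries: Online Learning and Competitive Analysis

Let $\mathcal M$ be a loopless matroid on a set $\mathcal E$ of $n$ elements, with rank function $r(\cdot)$. Write $r=r(\mathcal E)$ and assume $1\le r<n$, since otherwise there is only one base. The *density* is $\gamma=\max_{S\ne\emptyset}|S|/r(S)$. For a vector $w$, let $w(S)=\sum_{i\in S}w_i$.

The *base polytope* $B(\mathcal M)$ is the convex hull of the indicator vectors of the bases. We use two textbook facts (Schrijver, 2003, Chapters 39 and 40). The rank function is submodular, that is, $r(S)+r(S')\ge r(S\cup S')+r(S\cap S')$. By Edmonds' theorem,

$$B(\mathcal M)=\{w\ge 0:\ w(\mathcal E)=r,\ \ w(S)\le r(S)\text{ for all }S\subseteq\mathcal E\}.$$

The experts/MTS setting is the case $r=1$, where $B(\mathcal M)$ is the simplex and $\gamma=n$.

An algorithm starts at $w_0\in B(\mathcal M)$. In round $t=1,\dots,T$ it receives a cost vector $c_t\ge0$ and chooses $w_t\in B(\mathcal M)$. Its service costs with and without lookahead, and its movement cost, are

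$$S_1=\sum_{t=1}^T\langle w_t,c_t\rangle,\qquad S_0=\sum_{t=1}^T\langle w_{t-1},c_t\rangle,\qquad M=\sum_{t=1}^T\tfrac12\|w_t-w_{t-1}\|_1 .$$

All points of $B(\mathcal M)$ have the same total weight. Half the $\ell_1$ distance between two of them therefore equals the total increase of the coordinates, and also the total decrease.

The α-unfair optimum is

$$\mathrm{OPT}(\alpha)=\min_{u_0,\dots,u_T\in B(\mathcal M)}\ \sum_{t=1}^T\Big(\langle u_t,c_t\rangle+\frac\alpha2\|u_t-u_{t-1}\|_1\Big).$$

Let $\mathrm{OPT}_k$ be the least value of $\sum_t\langle u_t,c_t\rangle$ over sequences with movement cost at most $k$, and let $\mathrm{OPT}(\infty)=\mathrm{OPT}_0$. As in BCNS, regret bounds come from the following observation.

**Observation 1** *For finite $\alpha$, $\mathrm{OPT}(\alpha)\le \mathrm{OPT}_k+\alpha k$. If all costs lie in $[0,1]$, then $S_0\le S_1+M$.*

For the first claim, substitute a sequence attaining $\mathrm{OPT}_k$. For the second, note that $\langle w_{t-1}-w_t,c_t\rangle$ is at most the total decrease in round $t$.

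## 3. Results

Both algorithms are those of BCNS. They have parameters $\eta>0$ and $\alpha\in(0,\infty]$, which determine the shift

$$\delta=\frac1{e^{\eta\alpha}-1}\qquad(\delta=0\text{ if }\alpha=\infty).$$

> **Algorithm 1** (Experts/MTS). Start with $w_{i,0}=1/n$. In round $t$, set
> $$w_{i,t}=\max\big\{0,\ (w_{i,t-1}+\delta)e^{-\eta(c_{i,t}-a_t)}-\delta\big\},$$
> where $a_t$ is chosen so that the weights sum to 1.

**Theorem 2** *Algorithm 1 satisfies*

$$S_1\le \mathrm{OPT}(\alpha)+\frac{\ln n}{\eta},\qquad M\le\big(1+(n-1)\delta\big)\big(\eta\,\mathrm{OPT}(\alpha)+\ln n\big).\tag{1}$$

*Suppose that the costs lie in $[0,1]$. Then $\alpha=\infty$ gives*

$$S_0\le S_1+M\le(1+\eta)\Big(\mathrm{OPT}(\infty)+\frac{\ln n}\eta\Big),\tag{2}$$

*and $\alpha=\ln(n)/\eta$ gives*

$$S_0\le(1+2\eta)\Big(\mathrm{OPT}_k+\frac{(k+1)\ln n}{\eta}\Big).\tag{3}$$

This implies Theorem 2 of BCNS, which has $n$ in place of $n-1$ in (1), and $1+3\eta$ in place of $1+2\eta$ in (3).

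For a general matroid, call a set $S$ *tight* for the current vector $w$ if $w(S)=r(S)$.

> **Algorithm 2** (Matroids). Start with any $w_0\in B(\mathcal M)$ whose coordinates are all at least $1/\gamma$. In round $t$:
>
> *Update.* Set $w_i=(w_{i,t-1}+\delta)e^{-\eta c_{i,t}}-\delta$ for all $i$.
>
> *Normalization.* Repeat the following while $w(\mathcal E)<r$. Let $U$ consist of the elements lying in no tight set. Multiply $w_i+\delta$ by $e^{\eta a}$ for all $i\in U$, using the least $a>0$ that puts some element of $U$ in a tight set.
>
> The resulting vector is $w_t$.

**Theorem 3** *Algorithm 2 satisfies*

$$S_1\le \mathrm{OPT}(\alpha)+\frac{r\ln\gamma}{\eta},\qquad M\le\big(1+(n-r)\delta\big)\big(\eta\,\mathrm{OPT}(\alpha)+r\ln\gamma\big).\tag{4}$$

*Suppose that the costs lie in $[0,1]$, and let $m=n-r+1$. Then $\alpha=\infty$ gives*

$$S_0\le S_1+M\le(1+\eta)\Big(\mathrm{OPT}(\infty)+\frac{r\ln\gamma}\eta\Big),\tag{5}$$

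*and $\alpha=\ln(1+m\ln m)/\eta$ gives*

$$S_0\le(1+2\eta)\,\mathrm{OPT}_k+\frac{(\frac32k+r)\ln m}{\eta}+(3k+2r)\ln m.\tag{6}$$

The service bound of BCNS has an additional term $n\alpha\delta$, and their movement bound has $n-r+1$ in place of $n-r$. Theorem 3 implies each of their matroid bounds once the missing factor $r$ is restored. Appendix A gives the exact comparison.

## 4. Proofs

We prove both theorems together, taking $r=1$ and $\gamma=n$ for Algorithm 1. We first check that Algorithm 2 is well defined.

**The iterates are feasible:** The update only lowers weights, and each normalization step stops as soon as a new set becomes tight. Hence $w(S)\le r(S)$ always holds. The union of tight sets $S,S'$ is tight, because

$$w(S\cup S')=w(S)+w(S')-w(S\cap S')\ge r(S)+r(S')-r(S\cap S')\ge r(S\cup S').$$

So $U\neq\emptyset$ while $w(\mathcal E)<r$, and the required $a$ exists because $w_i+\delta$ stays positive. Elements of tight sets are never raised, so *a tight set stays tight until the round ends*. Thus $U$ shrinks at each step and the loop terminates. At that point $w_i=r-w(\mathcal E\setminus\{i\})\ge0$, so $w_t\in B(\mathcal M)$. Running the same loop from the constant vector $1/\gamma$ produces a valid $w_0$.

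**Prices:** Define the log-weights and the *prices* by

$$\ell_{i,t}=\frac1\eta\ln(w_{i,t}+\delta),\qquad \lambda_t=c_t+\ell_t-\ell_{t-1}.$$

**Lemma 4** *In both algorithms, $\lambda_t\ge0$, and $w_t$ minimizes $\langle u,\lambda_t\rangle$ over $u\in B(\mathcal M)$.*

**Proof** In Algorithm 1, $\lambda_{i,t}\ge a_t$, with equality whenever $w_{i,t}>0$. Also $a_t\ge0$, since otherwise every positive weight would fall and no weight would rise.

In Algorithm 2, $\lambda_t$ is the sum of the vectors $a\mathbf 1_U$ over the normalization steps. For each such $U$, the complement $\mathcal E\setminus U$ is a union of tight sets, so it is tight for $w_t$. Hence $w_t(U)=r-r(\mathcal E\setminus U)\le u(U)$ for all $u\in B(\mathcal M)$. ∎

Put $p_t=\langle w_t,\lambda_t\rangle$ and $P=\sum_{t=1}^Tp_t$. The inequality $x-y\le x\ln(x/y)$, valid for $x,y>0$, gives

$$w_{i,t}-w_{i,t-1}\le\eta\,(w_{i,t}+\delta)(\lambda_{i,t}-c_{i,t}).\tag{7}$$

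We compare $P$ with the optimum, and then use (7) to compare both costs with $P$.

**Bounding the total price:** Let $u_0,\dots,u_T$ attain $\mathrm{OPT}(\alpha)$. By Lemma 4 and summation by parts,

$$P\le\sum_t\langle u_t,\lambda_t\rangle=\sum_t\Big(\langle u_t,c_t\rangle+\langle u_{t-1}-u_t,\ell_{t-1}\rangle\Big)+\langle u_T,\ell_T\rangle-\langle u_0,\ell_0\rangle .$$

The log-weights lie in an interval of length $\frac1\eta\ln\frac{1+\delta}{\delta}=\alpha$. Therefore $\langle u_{t-1}-u_t,\ell_{t-1}\rangle\le\frac\alpha2\|u_t-u_{t-1}\|_1$. (For $\alpha=\infty$, the sequence $u_t$ is constant and this term vanishes.) Since $w_{i,T}\le1$ and $w_{i,0}\ge1/\gamma$,

$$P\le \mathrm{OPT}(\alpha)+\frac r\eta\ln\frac{1+\delta}{1/\gamma+\delta}\le \mathrm{OPT}(\alpha)+\frac{r\ln\gamma}\eta.\tag{8}$$

**Bounding the movement cost:** Write $w_t$ as a convex combination of bases, with positive coefficients. By Lemma 4, each of these bases has price at least $p_t$. Their average price is $p_t$, so each has price exactly $p_t$.

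Let $I=\{i:w_{i,t}>w_{i,t-1}\}$. We claim that at most $n-r$ of these bases cover $I$. If $I\ne\emptyset$, then some element lost weight. Its weight is now below 1, so one of the bases omits it. That base misses at most $n-r-1$ elements of $I$. Each of them has positive weight, and so lies in another of the bases. This proves the claim.

As prices are nonnegative, $\lambda_t(I)\le(n-r)p_t$. Summing (7) over $I$ and using $c_t,\lambda_t\ge0$, we get

$$\tfrac12\|w_t-w_{t-1}\|_1\le\eta\big(p_t+\delta\lambda_t(I)\big)\le\eta\big(1+(n-r)\delta\big)p_t .$$

Summing over $t$ and applying (8) proves the movement bounds in (1) and (4).

**Bounding the service cost:** Now sum (7) over all elements. The left side vanishes, leaving

$$\langle w_t,c_t\rangle\le p_t+\delta\sum_i(\ell_{i,t}-\ell_{i,t-1}).$$

Summing over $t$ and using $\ln z\le z-1$, we get

$$S_1\le P+\frac\delta\eta\sum_i\ln\frac{w_{i,T}+\delta}{w_{i,0}+\delta}\le P+\frac\delta\eta\sum_i\frac{w_{i,T}-w_{i,0}}{w_{i,0}+\delta}.$$

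If $w_0$ is uniform, the last sum is zero, and (8) completes the proof of (1). In general $1/\gamma\le w_{i,0}\le1$, so the sum is at most $\frac r{1/\gamma+\delta}-\frac r{1+\delta}$. Combining this with the first inequality in (8) gives

$$S_1-\mathrm{OPT}(\alpha)\le\frac r\eta\int_{1/\gamma}^1\Big(\frac1{s+\delta}+\frac\delta{(s+\delta)^2}\Big)ds\le\frac r\eta\int_{1/\gamma}^1\frac{ds}s=\frac{r\ln\gamma}\eta,$$

since $s(s+2\delta)\le(s+\delta)^2$. This proves (4).

**Substituting the parameters:** Adding the two bounds and using Observation 1,

$$S_0\le S_1+M\le\big(1+\eta+\eta(n-r)\delta\big)\Big(\mathrm{OPT}(\alpha)+\frac{r\ln\gamma}\eta\Big).$$

For $\alpha=\infty$ this is (2) and (5). If $\alpha$ is finite and $\eta\alpha\ge\ln m$, then $(n-r)\delta\le1$, and so

$$S_0\le(1+2\eta)\Big(\mathrm{OPT}_k+\alpha k+\frac{r\ln\gamma}\eta\Big).\tag{9}$$

Taking $r=1$ and $\eta\alpha=\ln n$ gives (3).

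For (6), the inequalities $1-1/m\le\ln m\le\sqrt m-1/\sqrt m$ imply $m\le1+m\ln m\le m^{3/2}$. Hence $\ln m\le\eta\alpha\le\frac32\ln m$. Also $\gamma\le m$: a base contains at most $r(S)$ elements of a nonempty set $S$ and omits at most $n-r$, so $|S|\le r(S)+n-r\le m\,r(S)$. Substituting these bounds in (9) gives (6). ∎

## Appendix A. The Missing Factor in the Matroid Case

This appendix is not used in the proofs above. In our notation, and with the same choices of $\alpha$ as in (5) and (6) for the last two lines, Theorem 3 of BCNS reads

$$S_1\le \mathrm{OPT}(\alpha)+\frac{r\ln\gamma}\eta+n\alpha\delta,\qquad M\le(1+m\delta)\big(\eta\,\mathrm{OPT}(\alpha)+\ln\gamma\big),\tag{A1}$$

$$S_0\le S_1+M\le(1+\eta)\,\mathrm{OPT}(\infty)+\frac{r\ln\gamma}\eta+\ln\gamma,\tag{A2}$$

$$S_0\le(1+2\eta)\,\mathrm{OPT}_k+\frac{2(k+r)\ln m}\eta+3(k+1)\ln m.\tag{A3}$$

The initial value of their dual objective is $ra_0$. Their service calculation uses this value, but their movement calculation uses $a_0$. The correction is to replace the final $\ln\gamma$ in (A1) and (A2) by $r\ln\gamma$, and $3(k+1)$ in (A3) by $3(k+r)$. The corrected bounds follow from (4), (5) and (6), respectively. Bound (6) also implies (A3) exactly as printed whenever $\eta\le\frac12$ or $r=1$. In general, however, the correction is needed.

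**Claim 5** *There is a matroid on which each of (A1), (A2) and (A3) fails, for suitable $\alpha\ge1$ and $\eta>0$, for every deterministic online algorithm that maintains a fractional base.*

**Proof** Take 50 disjoint blocks of 32 elements, and let a base consist of one element from each block. Then $r=50$, $n=1600$, $\gamma=32$ and $m=1551$. Every fractional base gives each block weight 1.

Initially all elements are alive. In each round $t=1,\dots,5$, kill the heavier half of the living elements of each block, as measured by $w_{t-1}$. Let $c_t$ be 1 on all dead elements and 0 on the living ones. Under $w_{t-1}$, the survivors in each block have total weight at most $\frac12$. Therefore

$$S_1+M\ge S_0\ge5\cdot50\cdot\tfrac12=125.$$

One element of each block survives all five rounds, so $\mathrm{OPT}(\alpha)=\mathrm{OPT}_0=0$.

For $\eta=2$ and $\alpha=5$, the two bounds in (A1) add up to less than 91. For $\eta=2$, the bound in (A2) is $26\ln32<91$. For $k=0$ and $\eta=\ln(1+m\ln m)$, we have $\alpha=1$ and $\eta\ge\ln m$, so the bound in (A3) is at most $100+3\ln1551<123$. ∎

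With $r$ blocks of size $\gamma=2^d$ and $d$ rounds, the same construction gives $S_1+M\ge\frac r2\log_2\gamma$, while the optimum remains zero. For $\eta\ge2$, the service bound in (4) then forces $M\ge\frac15\,r\ln\gamma$. An additive term of order $r\ln\gamma$ in the movement bound is therefore necessary.
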